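# Exact Learning of Finite Unions of Linear Tree Patterns under Arbitrary Structural Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear tree pattern is a rooted tree in which some edges are variables that can be replaced, independently, with trees. A structural feature $\mathcal C$ is an arbitrary class of trees to which all examples, target patterns and queries must conform. We determine for which $\mathcal C$ finite unions of such patterns are learnable from equivalence and subset queries, when edge labels come from an infinite alphabet and vertices are freely tagged from a finite alphabet that is part of the input. Learning with polynomial query cost is possible if and only if the trees in $\mathcal C$ have polynomially many *covers*, that is, maximal proper vertex subsets which again form a tree in $\mathcal C$. For regular $\mathcal C$ this gives a decidable dichotomy. Either learning takes polynomial time, or it has exponential query cost and, with arbitrary efficiently evaluable hypotheses, is at least as hard as learning DNF with membership queries. We also prove exponential lower bounds over fixed vertex alphabets, for a regular class of paths and for perfectly balanced binary trees. The first shows that the general theorem of Okada et al. on simple formal graph systems does not hold as stated. Moreover, it is undecidable for which simple formal graph systems polynomial time learning from equivalence and restricted subset queries is possible.

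## 1 Introduction

Tree structured data seldom range over all trees. An XML document conforms to a schema, a parse tree to a grammar, and a search tree to a balance condition. An expert or a program that classifies such data can be expected to answer questions only about well-formed objects. A query learning algorithm must therefore stay inside a given class while it searches for the target. In this paper, we ask for which classes this is possible in Angluin's exact learning model [2].

A linear tree pattern has constant edges and variable edges. Its instances are obtained by replacing each variable with a tree. A *structural feature* $\mathcal C$ is any class of rooted trees, such as "the number of vertices is even" or "every leaf has even depth". The feature constrains the shape of a pattern, while each vertex also carries a tag chosen freely from a finite alphabet $\Sigma$. The target is a finite set of patterns having the feature, and its language consists of their instances having the feature.

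Okada, Matsumoto, Uchida, Suzuki and Shoudai [13] studied this problem for graph features defined by formal graph systems (FGS). Their Theorem 1 states that, for every *simple* FGS program and an infinite edge alphabet, a union of $m$ linear patterns is learnable in polynomial time with $m+1$ equivalence queries and polynomially many restricted subset queries. They left non-simple programs open, naming planar graphs, balanced binary trees and complete graphs.

For trees, we show that learnability over all finite $\Sigma$ depends on one combinatorial quantity. A *cover* of $w\in\mathcal C$ is a maximal proper subset of its vertices that again forms a tree in $\mathcal C$. Let $\mathrm{cov}_{\mathcal C}(n)$ be the largest number of covers of a tree with at most $n$ vertices. We prove the following, for both ordered and unordered trees.

1. For **every** feature $\mathcal C$, there is a learner whose query cost is polynomial in $|\Sigma|$, the target size and the counterexample size if and only if $\mathrm{cov}_{\mathcal C}$ is polynomially bounded (Theorem 3). More precisely, cost $\mathrm{cov}_{\mathcal C}(n)$ suffices and cost $\mathrm{cov}_{\mathcal C}(n)^{1-\varepsilon}$ is necessary, up to polynomial factors, for each fixed $\varepsilon>0$.
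2. For a **regular** feature, either learning takes polynomial time, or it has exponential cost and is DNF-hard independently of the hypothesis representation. It is decidable which case holds (Theorem 4). For example, an even number of vertices is an easy feature, whereas even leaf depth is a hard one.

The main difficulty is the lower bound. A learner need not generalize its counterexamples. It may retag vertices or ask about much larger trees, and we know nothing about the structure of $\mathcal C$. We use Kruskal's tree theorem [10] to show that polynomially many additional target patterns, all having the feature $\mathcal C$, make all such queries uninformative.

We then consider fixed vertex alphabets, which is the setting of [13]. We give a simple FGS program for which unions of two patterns have exponential cost (Theorem 5). Hence Theorem 1 of [13] is false in its stated generality. Our example does not concern the particular programs in the corollaries of [13]. We also show that it is undecidable which simple programs admit polynomial time learning from equivalence and restricted subset queries (Theorem 6). Finally, the problem of balanced binary trees, understood as perfectly balanced trees, has a negative answer already for two vertex labels (Theorem 7).

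As for related work, unions of first-order tree patterns were learned in [4], unordered tree patterns in [1], and unions of ordered tree patterns with internal variables in [11]. The case of all paths with only variable edges corresponds to shuffle ideals, which are learnable from membership and equivalence queries [12]. Our algorithm follows the counterexample minimization of [2, 11, 13]. Related upper bounds use immediate predecessors in lattices [5] and frontiers of conjunctive queries [6]. Our main contribution is the converse, for all features at once. The general idea of making unwanted queries positive appears in [3] and, for membership queries to shuffle ideals, in [12]. For regular features we also use the theory of ambiguity of tree automata [7].

Section 2 defines patterns, features and the learning model. Section 3 gives the learning algorithm. Section 4 proves the lower bounds and the classification. Section 5 summarizes the results and the remaining problems.

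## 2 Preliminaries

### 2.1 Shapes and Structural Features

All trees are finite and rooted and have at least one edge. Either all trees are ordered or all are unordered. In the unordered case, conditions on the left-to-right order are ignored. We write $x\wedge y$ for the lowest common ancestor of $x$ and $y$.

Fix a finite set $\Delta$ of *structural labels*, possibly a singleton. A *shape* is a tree whose vertices are labeled from $\Delta$. A *feature* is a class $\mathcal C$ of shapes closed under isomorphism.

An *embedding* of one shape in another is an injection $\varphi$ between their vertex sets such that

- $\varphi$ preserves structural labels, and sends the root to the root and leaves to leaves;
- $\varphi(x\wedge y)=\varphi(x)\wedge\varphi(y)$ for all $x,y$;
- if $x$ is to the left of $y$, then $\varphi(x)$ is to the left of $\varphi(y)$.

Embeddings compose. A set $X\subseteq V(w)$ is *admissible* if it contains the root, is closed under $\wedge$, and contains a proper descendant of each of its members that is not a leaf of $w$. The labels, the ancestor relation and the left-to-right order then define a shape $w[X]$ on $X$. The embeddings into $w$ are exactly the isomorphisms onto the shapes $w[X]$. If $X$ is admissible and $Y\subseteq X$, then $Y$ is admissible in $w$ if and only if it is admissible in $w[X]$.

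A *$\mathcal C$-set* of $w$ is an admissible set $X$ with $w[X]\in\mathcal C$. A *cover* of $w\in\mathcal C$ is a set that is maximal among the $\mathcal C$-sets different from $V(w)$. We define

$$\mathrm{cov}_{\mathcal C}(n)=\max\{\text{number of covers of } w \mid w\in\mathcal C,\ |V(w)|\le n\},$$

where $\max\emptyset=0$. Covers are counted as vertex sets, not up to isomorphism.

A feature of ordered trees is *regular* if it is definable in monadic second-order logic (MSO) from the labels, the ancestor relation and the left-to-right order. A feature of unordered trees is regular if the class of all orderings of its members is regular.

### 2.2 Linear Tree Patterns and Their Languages

Let $\Sigma$ be a finite nonempty set of *tags* and $\Lambda$ an infinite set of edge labels. A *pattern* is a shape in which each vertex has a tag and each edge is either a *constant*, labeled from $\Lambda$, or a *variable*. All patterns are linear, so we omit the names of variables. A pattern without variables is a *labeled tree*. A pattern without constants is *constant-free*. We denote by $\mathcal{TP}_\Sigma(\mathcal C)$ the set of patterns whose shape is in $\mathcal C$, and we identify isomorphic patterns.

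A variable $(u,v)$, where $u$ is the parent, may be replaced with any pattern by identifying the root of that pattern with $u$ and one of its leaves with $v$. The vertices $u,v$ keep their labels and tags. The new children of $u$ take the place of $v$ among its siblings. We write $g\preceq f$ if $g$ is obtained from $f$ by such replacements. This relation is transitive.

It is convenient to describe $\preceq$ by maps. Let $\varphi$ embed the shape of $f$ in that of $g$. An edge $(u,v)$ of $f$ *passes through* the child of $\varphi(u)$ whose subtree contains $\varphi(v)$. A child of $\varphi(u)$ is *active* if some edge passes through it, and *idle* otherwise. We call $\varphi$ a *match* from $f$ to $g$ if it preserves tags and satisfies the following.

- **(M1)** Every constant edge of $f$ is mapped to an edge of $g$ with the same label.
- **(M2)** Every idle child has an active sibling through which a variable passes. In the ordered case, no active sibling lies between the two.

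Then $g\preceq f$ if and only if there is a match from $f$ to $g$. Indeed, replacing variables clearly produces a match. Conversely, assign each idle child to a sibling given by (M2), treating consecutive idle children alike. Then replace each variable with the part of $g$ between the images of its endpoints, together with the subtrees of the children assigned to it. If $f$ is constant-free, every tag-preserving embedding is a match.

For $f\in\mathcal{TP}_\Sigma(\mathcal C)$, let $L(f)$ be the set of labeled trees $g\in\mathcal{TP}_\Sigma(\mathcal C)$ with $g\preceq f$. These are the *instances* of $f$. For a finite set $T$ of patterns, let $L(T)=\bigcup_{f\in T}L(f)$. The *size* $\|T\|$ is the total number of vertices in $T$. Unless stated otherwise, patterns and labeled trees belong to $\mathcal{TP}_\Sigma(\mathcal C)$ from now on.

We write $\hat g$ for a labeled tree obtained from $g$ by giving all variables an edge label that occurs in none of the targets under discussion. The next lemma is the usual compactness property (cf. [11, 13]).

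**Lemma 1.** *For a pattern $g$ and a finite set $T$, the following are equivalent: (1) $L(g)\subseteq L(T)$, (2) $\hat g\in L(T)$, (3) $g\preceq t$ for some $t\in T$.*

*Proof.* Since $\hat g\in L(g)$, (1) implies (2). A match from $t\in T$ to $\hat g$ sends no constant edge to an edge with the new label, so it is also a match to $g$. Thus (2) implies (3). Transitivity gives (1) from (3). □

### 2.3 Learning Model

The feature $\mathcal C$ is fixed. The learner receives $\Sigma$ and has access to oracles for a finite target $T_*\subseteq\mathcal{TP}_\Sigma(\mathcal C)$.

1. **Membership query.** Given a labeled tree $g$, the oracle tells whether $g\in L(T_*)$.
2. **Restricted subset query.** Given a finite set $S$ of patterns, the oracle tells whether $L(S)\subseteq L(T_*)$. An *unrestricted* subset query also returns a counterexample when the answer is no.
3. **Equivalence query.** Given a finite set $S$ of patterns, the oracle answers yes if $L(S)=L(T_*)$, and otherwise returns a tree in the symmetric difference.

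As in [13, Section 2.3], all queries and the output must have the feature $\mathcal C$. The learner *identifies* $T_*$ if it outputs $S$ with $L(S)=L(T_*)$. In lower bounds we allow randomized learners that succeed with probability at least $1/2$.

The *cost* of a run is the total number of patterns and trees submitted, each query counting at least one. A learner has *polynomial cost* if, at every moment, its cost is bounded by a polynomial in $|\Sigma|$, $\|T_*\|$ and the size of the largest counterexample so far. *Polynomial time* is defined in the same way and implies polynomial cost. When only cost is measured, the learner may test membership in $\mathcal C$ for free.

## 3 Learning Finite Unions of Tree Languages

Let $g$ be a pattern. For a constant edge $e$, let $g/e$ be the pattern obtained by turning $e$ into a variable. For a cover $X$ of the shape of $g$, let $g|X$ be the pattern with the shape and tags induced on $X$ in which the constant edges of $g$ with both endpoints in $X$ are kept and all other edges are variables. Let $\mathrm{Next}(g)$ consist of

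- all patterns $g/e$, and
- those patterns $g|X$ for which the inclusion $X\to V(g)$ is a match from $g|X$ to $g$.

Every $f\in \mathrm{Next}(g)$ has the feature $\mathcal C$ and satisfies $g\preceq f$. The algorithm is given in Fig. 1.

```
Algorithm LEARN_BY_COVERS
begin
1.  S := ∅;
2.  while the equivalence query for S returns a counterexample g do
3.  begin
4.     while some f in Next(g) satisfies L(f) ⊆ L(T*) do g := f;
5.     S := S ∪ {g}
6.  end;
7.  output S
end.
```

**Fig. 1.** The learning algorithm. Line 4 uses restricted subset queries.

**Lemma 2.** *If $g\preceq t$ and $g$ is not isomorphic to $t$, then $f\preceq t$ for some $f\in\mathrm{Next}(g)$.*

*Proof.* Fix a match from $t$ to $g$, and identify $V(t)$ with its image $Y$. If some constant edge $e$ of $g$ is not a constant edge of $t$, then the same map is a match to $g/e$, and we are done.

Suppose that $g$ and $t$ have the same constant edges. Since they are not isomorphic, the $\mathcal C$-set $Y$ differs from $V(g)$. Choose a cover $X\supseteq Y$ and put $f=g|X$.

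First we show that the inclusion $Y\to X$ is a match from $t$ to $f$. All constant edges are kept, so (M1) holds. The children in $f$ of a vertex $u\in Y$ correspond, in order, to those children of $u$ in $g$ whose subtrees meet $X$. These include all active children, and the correspondence preserves which edge of $t$ passes through a child. Hence (M2) is inherited.

It remains to show that $f\in\mathrm{Next}(g)$, for which only (M2) needs proof. Let $u\in X$, and let $z$ be a child of $u$ in $g$ whose subtree misses $X$. It suffices to find a sibling $z'$ whose subtree meets $X$, nearest to $z$ on its side, such that $(u,z')$ is a variable of $g$. The edge of $f$ through $z'$ is then a variable as well.

If $u\notin Y$, all edges of $g$ leaving $u$ are variables, and $z'$ exists because $X$ is admissible. If $u\in Y$, then $z$ is idle for the match from $t$, and (M2) provides a sibling $z''$. Let $z'$ be the first sibling whose subtree meets $X$ on the way from $z$ to $z''$. In the unordered case, take $z'=z''$. Then $z'$ either equals $z''$ or is idle for the match from $t$. In both cases $(u,z')$ is not a constant edge of $t$, so it is a variable of $g$. □

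**Theorem 1.** *For every feature $\mathcal C$ and every $\Sigma$, the algorithm in Fig. 1 identifies a target of $m$ patterns using at most $m+1$ equivalence queries, each with at most $m$ patterns, and at most $2mn(n+\mathrm{cov}_{\mathcal C}(n))$ restricted subset queries, each with one pattern. Here $n$ is the largest number of vertices of a counterexample. If covers can be listed in time polynomial in the size of the shape, the algorithm runs in polynomial time.*

*Proof.* We show by induction that $S\subseteq T_*$. Given this inclusion, a counterexample $g_0$ lies in $L(T_*)\setminus L(S)$. Line 4 maintains $g_0\preceq g$ and $L(g)\subseteq L(T_*)$. When it stops, Lemmas 1 and 2 show that $g\in T_*$. Since $g_0\in L(g)$, we have $g\notin S$. Thus the outer loop is executed at most $m$ times.

Each step of line 4 decreases the number of vertices plus the number of constant edges, which is initially less than $2n$. Each round tests at most $n+\mathrm{cov}_{\mathcal C}(n)$ patterns. Whether a given map is a match can be checked in polynomial time. □

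**Example 1.** If $X\neq V(w)$ is admissible, then $V(w)\setminus\{v\}$ is admissible for some $v\notin X$. Take a vertex outside $X$ with exactly one child if there is one, and otherwise a leaf outside $X$. It follows by iteration that, for the feature "the number of vertices is divisible by $k$", every cover omits exactly $k$ vertices. Hence $\mathrm{cov}_{\mathcal C}(n)\le n^k$.

**Example 2.** Consider the feature "every leaf has even depth". Take a path $r,u,v$ starting at the root $r$, and attach $k$ paths of four edges to $v$. Omit $u$ and one of the three inner vertices of each attached path. The result is a $\mathcal C$-set, and by parity, restoring any omitted vertex forces us to restore all of them. Thus $\mathrm{cov}_{\mathcal C}(4k+3)\ge 3^k$.

The lower bounds of Section 4 use targets in which every tag may occur. This cannot be avoided. We state the reason also for graphs. In the graph version, shapes are connected undirected simple graphs, and a variable may be replaced with any connected graph attached at two distinct vertices. Lemma 1 holds there by the same argument.

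**Proposition 1.** *Suppose that a tag $*\in\Sigma$ is known not to occur in the target. Then, for every feature of trees or of connected simple graphs, a target of $m$ patterns is identifiable in polynomial time with $m+1$ equivalence queries and $mn$ restricted subset queries, where $n$ bounds the number of vertices plus edges of a counterexample.*

*Proof.* Given a positive counterexample, visit each vertex and edge once. Change the tag to $*$, or the edge to a variable, whenever the resulting language is still contained in $L(T_*)$. The shape never changes, so all queries are legal.

Let $g$ be the result. By Lemma 1, $g\preceq t$ for some $t\in T_*$. Fix a corresponding replacement. The vertices and constant edges of $t$ were never changed. Hence every attempted change elsewhere produced a pattern $\preceq t$ and was accepted.

Consequently $t$ can be read from $g$. Its vertices are those not tagged $*$, and its constant edges are those of $g$. Two of its vertices are joined by a variable exactly when $g$ joins them by a path of variables whose inner vertices are tagged $*$. The counterexample is an instance of $t$, so adding $t$ to the hypothesis makes progress as in Theorem 1. □

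## 4 Hardness Results on the Learnability

A family of targets *forces cost $B$ at size $n$* if every learner that identifies each of them with probability at least $1/2$ has a run, on one of them, whose cost reaches $B$ before any counterexample with more than $n$ vertices is given.

Our first lemma adapts an argument of Angluin [2] to equivalence queries that return counterexamples and take unions as hypotheses.

**Lemma 3.** *Let $T_1,\dots,T_N$ be targets with distinct languages, and put $L_\cap=\bigcap_i L(T_i)$. Suppose that*

1. *every labeled tree outside $L_\cap$ belongs to at most one $L(T_i)$, and*
2. *there is a set $W\subseteq L_\cap$ of $N$ trees, each with at most $n$ vertices, such that no pattern $g$ with $L(g)\subseteq L_\cap$ has two instances in $W$.*

*Then these targets force cost $N/2-1$ at size $n$ for membership, restricted subset and equivalence queries. If all labeled trees outside $L_\cap$ have at most $n$ vertices, unrestricted subset queries may be allowed as well.*

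*Proof.* Call $g$ *safe* if $L(g)\subseteq L_\cap$. By Lemma 1, $g$ is safe if and only if $\hat g\in L_\cap$. We define default answers that do not depend on the target.

- A membership query is answered yes exactly on $L_\cap$.
- A subset query is answered yes if all its patterns are safe. Otherwise it is answered no, with the counterexample $\hat g$ for an unsafe member $g$ if one is required.
- Consider an equivalence query $S$ with $|S|<N$. If some tree of $W$ is outside $L(S)$, return it. Otherwise some $g\in S$ has two instances in $W$. This $g$ is unsafe and has at most $n$ vertices. Return $\hat g$.

By condition 1, each default answer is correct for all but at most one target. Under the stated assumptions, all default counterexamples have at most $n$ vertices. For the target $T_i$, let the oracles give the default answer whenever it is correct, and any correct answer otherwise.

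Suppose that the cost of a learner stays below $N/2-1$ as long as the counterexamples have at most $n$ vertices. Fix its random bits and run it with the default answers. As long as fewer than $N$ queries have been answered, this is a correct run for some target, so the cost bound applies. Hence the run has $Q<N/2-1$ queries. It is the actual run for all but at most $Q$ targets, and its output is correct for at most one target. For a uniformly random target, the success probability is therefore less than $1/2$. □

### 4.1 Arbitrary Features

We use Kruskal's theorem [10] in the following form. In every infinite sequence of finite ordered rooted trees with vertex labels from a finite set, some tree maps into a later one by an injection that preserves labels, $\wedge$ and the left-to-right order.

**Lemma 4.** *For every feature $\mathcal C$ there is a constant $\gamma\ge 2$ such that any two vertices, not necessarily distinct, of any $w\in\mathcal C$ lie in a $\mathcal C$-set of $w$ with at most $\gamma$ elements.*

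*Proof.* Call a triple $(w,x,y)$ with $w\in\mathcal C$ *minimal* if $V(w)$ is the only $\mathcal C$-set containing $x$ and $y$. For any triple, a smallest $\mathcal C$-set containing $x,y$ induces a minimal triple. So it suffices to bound the size of minimal triples.

Suppose that there is an infinite sequence of minimal triples of strictly increasing size. Order the trees arbitrarily if they are unordered. Add four bits to each vertex label, recording whether the vertex is the root, a leaf, $x$, or $y$. By Kruskal's theorem, one of the shapes embeds in a later one by a map that respects the distinguished vertices. Its image is a proper $\mathcal C$-set containing them. This contradicts minimality. □

We now construct patterns that confine the learner to a given shape. Fix $w\in\mathcal C$, a set $D\subseteq V(w)$ and an integer $q\ge2$. Put

$$\Sigma=\{(v,1)\mid v\in V(w)\setminus D\}\ \cup\ \{(v,i)\mid v\in D,\ 1\le i\le q\}.$$

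For a pattern $g$, let $\nu_g:V(g)\to V(w)$ send each vertex to the first component of its tag. We call $g$ *faithful* if $\nu_g$ embeds the shape of $g$ in $w$. In that case the range of $\nu_g$, which we call the *image* of $g$, is a $\mathcal C$-set. A faithful pattern is *full* if its image is $V(w)$, and *partial* otherwise.

The tags of a full pattern are described by a vector $y\in\{1,\dots,q\}^D$. Let $w_y$ be the full labeled tree with these tags in which all edges have one fixed label. Let $M$ be the set of constant-free unfaithful patterns in $\mathcal{TP}_\Sigma(\mathcal C)$ with at most $\gamma$ vertices. Then $\|M\|=O(|\Sigma|^\gamma)$, with a constant depending only on $\mathcal C$.

**Lemma 5.**

1. *If $g\preceq f$ and $g$ is faithful, then $f$ is faithful.*
2. *$L(M)$ is exactly the set of unfaithful labeled trees.*
3. *Let $t$ be constant-free and faithful, and let its image be a cover $X$. A faithful $g$ satisfies $g\preceq t$ if and only if every tag of $t$ occurs in $g$. If this holds and $g$ is partial, then the image of $g$ is $X$.*

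*Proof.* (1) If $\varphi$ is a match from $f$ to $g$, then $\nu_f=\nu_g\circ\varphi$.

(2) By (1), all trees in $L(M)$ are unfaithful. Conversely, let $g$ be unfaithful. Then $\nu_g$ violates a condition in the definition of an embedding. Each such condition involves only two vertices $x,y$, possibly equal, and $x\wedge y$. By Lemma 4, they lie in a $\mathcal C$-set $Y$ of the shape of $g$ with $|Y|\le\gamma$. Restriction to $Y$ preserves labels, tags, the root, leaves, $\wedge$ and the left-to-right order. Hence the violation persists. The constant-free pattern induced on $Y$ belongs to $M$ and has $g$ as an instance.

(3) The condition on tags is clearly necessary. If it holds, the image $Y$ of $g$ contains $X$, and the inclusion $X\to Y$ gives a tag-preserving embedding of $t$ in $g$. If $Y\ne V(w)$, the maximality of $X$ yields $Y=X$. □

**Lemma 6.** *Suppose that $w\in\mathcal C$ has at most $n$ vertices and at least $N$ covers disjoint from $D$, where $2\le N\le q^{|D|}$. Then there are targets of size $O((qn)^\gamma)$, over at most $qn$ tags, that force cost $N/2-1$ at size $n$, even with unrestricted subset queries.*

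*Proof.* Choose $N$ such covers. For each of them, $X$, let $t_X$ be the constant-free faithful pattern with image $X$. Its tags are determined because $X\cap D=\emptyset$. Put $T_X=M\cup\{t_X\}$.

By Lemma 5, every unfaithful tree and every full tree belongs to all $L(T_X)$. A partial tree belongs to $L(T_X)$ if and only if its image is $X$. Thus the languages are distinct, condition 1 of Lemma 3 holds, and the trees outside $L_\cap$ are exactly the partial ones. These have fewer than $n$ vertices.

Let $W$ consist of $N$ of the trees $w_y$. Suppose that $L(g)\subseteq L_\cap$ and $w_y\preceq g$. Then $g$ is faithful by Lemma 5(1), and it is not partial because $\hat g\in L_\cap$. Hence $g$ is full, and its tags determine $y$. This proves condition 2. □

**Theorem 2.** *Let $\mathcal C$ be any feature and $j\ge1$ an integer. For every $n\ge2$ there are targets of size $O(n^{(j+1)\gamma})$, over at most $n^{j+1}$ tags, that force cost*

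$$\frac{\mathrm{cov}_{\mathcal C}(n)^{j/(j+1)}}{4n^j}-1$$

*at size $n$ for membership, unrestricted subset and equivalence queries.*

*Proof.* Put $\kappa=\mathrm{cov}_{\mathcal C}(n)$. If $\kappa<2n^{j+1}$, the bound is negative. Otherwise let $k\ge1$ be the largest integer with $2n^{(j+1)k}\le\kappa$. Take $w\in\mathcal C$ with at most $n$ vertices and $\kappa$ covers.

At most $n^k\le\kappa/2$ covers omit fewer than $k$ vertices. Hence at least $n^{(j+1)k}$ covers are disjoint from some $k$-element set of vertices. There are at most $n^k$ such sets, so one of them, $D$, is disjoint from at least $N=n^{jk}$ covers.

Apply Lemma 6 with $q=n^j$. Since $\kappa<2n^{(j+1)(k+1)}$, we have $N>\kappa^{j/(j+1)}/(2n^j)$, which gives the bound. □

**Theorem 3.** *For every feature $\mathcal C$ of ordered or unordered trees, with the tag alphabet part of the input, the following are equivalent.*

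1. *$\mathrm{cov}_{\mathcal C}$ is polynomially bounded.*
2. *Finite unions of patterns are learnable deterministically with polynomial cost from restricted subset queries and at most $m+1$ equivalence queries, where $m$ is the number of target patterns.*
3. *They are learnable with polynomial cost by a randomized learner using membership, unrestricted subset and equivalence queries.*

*Proof.* Theorem 1 shows that 1 implies 2, and 2 trivially implies 3. Under 3, Theorem 2 with $j=1$ bounds $\sqrt{\mathrm{cov}_{\mathcal C}(n)}/(4n)-1$ by a polynomial in $n$. □

### 4.2 Regular Features

A tree automaton is *trim* if every state occurs in some accepting run. A *heavy cycle* consists of a state $p$ and a one-hole context having two distinct runs with $p$ both at the hole and at the root. We use the following result of Gallot, Lhote and Nguyễn, which builds on work of Weber, Seidl and Paul.

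**Lemma 7** ([7, Theorem 2.8]). *It is decidable whether a trim automaton on ranked trees has a heavy cycle. If it has none, its number of accepting runs is polynomially bounded in the size of the input tree.*

A set $Z\subseteq V(w)$ is *shattered* if every subset of $Z$ equals $X\cap Z$ for some cover $X$ of $w$.

**Lemma 8.** *For a regular feature $\mathcal C$, exactly one of the following holds, and it is decidable from an MSO definition of $\mathcal C$ which one.*

- *(a) $\mathrm{cov}_{\mathcal C}$ is polynomially bounded, and covers can be listed in polynomial time.*
- *(b) Given $d$, one can compute in time polynomial in $d$ a shape in $\mathcal C$ with $O(d)$ vertices and a shattered set of $d$ vertices.*

*Proof.* In the unordered case, the covers of a shape are those of any of its orderings. We may therefore assume that trees are ordered.

Admissibility is MSO-definable. The condition $w[X]\in\mathcal C$ is expressed by relativizing the definition of $\mathcal C$ to $X$. Hence "$w\in\mathcal C$ and $X$ is a cover of $w$" is MSO-definable.

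Encode shapes as binary trees by the first-child next-sibling encoding, and encode $X$ by marking nodes. By the effective equivalence of MSO and tree automata [14], a deterministic bottom-up automaton accepts exactly the encodings of these pairs $(w,X)$. Store the mark of the current node in the state, erase the marks from the input, and trim. The accepting runs of the resulting automaton on $w$ correspond bijectively to the covers of $w$.

If there is no heavy cycle, Lemma 7 bounds $\mathrm{cov}_{\mathcal C}$ polynomially. One bottom-up pass decides whether a partial marking extends to an accepting run. Deciding the marks one at a time therefore lists all covers in polynomial time.

Suppose that there is a heavy cycle with state $p$ and context $H$. By the determinism of the original automaton, its two runs mark some node of $H$ differently. Take an accepting run in which $p$ occurs, and insert $d$ copies of $H$ at that occurrence. Either run can be used in each copy, independently. Hence the $d$ copies of that node form a shattered set. This gives (b), which is incompatible with (a). □

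**Theorem 4.** *Let $\mathcal C$ be a regular feature, with the tag alphabet part of the input. Exactly one of the following holds, and it is decidable which.*

1. *Unions of $m$ patterns are identifiable in polynomial time from restricted subset queries and at most $m+1$ equivalence queries.*
2. *For every $d\ge1$, there are targets of size $d^{O(1)}$ over $O(d)$ tags that force cost $2^{d-1}-1$ at size $O(d)$ for membership, unrestricted subset and equivalence queries.*

*In case 2, if finite unions of patterns are PAC learnable in polynomial time with membership queries and arbitrary polynomial time evaluable hypotheses, then so are DNF formulas.*

*Proof.* In case (a) of Lemma 8, Theorem 1 gives 1. In case (b), take $w$ with a shattered set of $2d$ vertices, and split this set into $D$ and $K$ with $|D|=|K|=d$. At least $2^d$ covers are disjoint from $D$. Lemma 6 with $q=2$ gives 2, which excludes 1.

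For the last assertion, keep $w,D,K$ and the associated $\Sigma$ and $M$. Identify $D$ with $d$ Boolean variables and $\{1,2\}^D$ with their assignments. Let $F$ be a DNF formula with at most $s$ terms, none of them contradictory.

For a term $\tau$ and a set $R\subseteq K$, choose a cover $X$ such that $X\cap D$ is the set of variables of $\tau$ and $X\cap K=R$. Let $t_{\tau,R}$ be the constant-free faithful pattern with image $X$ whose tags on $X\cap D$ are the values required by $\tau$. Put

$$T_R=M\cup\{t_{\tau,R}\mid \tau\text{ is a term of }F\}.$$

This target has size polynomial in $d$ and $s$. By Lemma 5:

- every unfaithful tree belongs to $L(T_R)$;
- a full tree with tags $y$ belongs to $L(T_R)$ if and only if $F(y)=1$;
- a partial tree with image $Y$ does not belong to $L(T_R)$ unless $Y\cap K=R$.

Run the assumed learner with error parameter $\varepsilon$ and success probability $0.9$, and stop it at its time bound $Q$. Translate each random example $(y,F(y))$ into $(w_y,F(y))$. Answer a membership query with yes if the tree is unfaithful, with a membership query to $F$ if it is full, and with no if it is partial. These cases can be distinguished in polynomial time.

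The simulation does not depend on $R$, and each answer is wrong for at most one $R$. Thus there is an $R$ for which the probability of any wrong answer is at most $Q/2^d$. Since $Q$ is polynomial in $d$, $s$ and $1/\varepsilon$, adding polynomially many dummy variables at the outset makes $Q/2^d\le0.1$. With probability at least $0.8$, the output $h$ then gives a hypothesis $y\mapsto h(w_y)$ with error at most $\varepsilon$ for $F$. Repetition and testing amplify the success probability in the standard way. □

### 4.3 Fixed Vertex Alphabets

In [13], the vertex labels are fixed by the FGS program. We now show that exponential lower bounds arise there too.

For a word language $A$, let $\mathcal P(A)$ be the feature consisting of the paths whose labels, read from the root, spell $\mathtt s\,u\,\mathtt t$ with $u\in A$. Here $\mathtt s$ and $\mathtt t$ are new labels. We use a single tag, and we denote a constant-free pattern by its word $u$. A labeled path is an instance of $u$ if and only if its word contains $u$ as a subsequence.

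Two observations place these features in the framework of [13].

First, [13] allows arbitrary graphs to replace variables, but this produces no additional instances here. Since an instance is connected, each replacing graph must connect the endpoints of its variable. The connecting paths together lead from $\mathtt s$ to $\mathtt t$, so they exhaust the instance.

Second, if $A$ is context-free, a simple FGS program for $\mathcal P(A)$ can be computed. Recall that a rule of such a program either derives a single edge, or has a head consisting of variables, each constrained by one predicate in the body. Take a grammar for $A$ in operator form [9]. Its productions have the form

$$B\to\alpha_0\sigma_1\alpha_1\cdots\sigma_k\alpha_k,$$

where the $\sigma_i$ are letters and each $\alpha_i$ is a nonterminal or empty. Translate this production into a rule for the predicate $B$ whose head is the path $\mathtt s\sigma_1\cdots\sigma_k\mathtt t$ with $k+1$ variables. Constrain the variable in the position of $\alpha_i$ by the predicate $\alpha_i$ or, if $\alpha_i$ is empty, by a predicate that derives only a single edge.

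Consider the regular language

$$A_0=\mathtt c^*\ \cup\ ((\mathtt a+\mathtt b)\mathtt c)^*\ \cup\ ((\mathtt{ab}+\mathtt{ba})\mathtt c)^*.$$

**Theorem 5.** *The feature $\mathcal P(A_0)$ is generated by a simple FGS program. For every $k\ge1$, there are targets consisting of two patterns of size $O(k)$ that force cost $2^{k-1}-1$ at size $3k+2$ for membership, unrestricted subset and equivalence queries.*

*Proof.* For $x\in\{\mathtt a,\mathtt b\}^k$, put

$$T_x=\{\mathtt c^{k+1},\ x_1\mathtt c\,x_2\mathtt c\cdots x_k\mathtt c\}.$$

A path with more than $k$ letters $\mathtt c$ is in every $L(T_x)$, and one with fewer than $k$ is in none. Among the paths with exactly $k$, those with the word $\mathtt c^k$ are in none. Those from the second part of $A_0$ are in exactly one, and those from the third part are in all.

Let $W$ consist of the $2^k$ paths of this last kind with a fixed edge label. Suppose that $L(g)\subseteq L_\cap$ and that $g$ has an instance in $W$. Then $g$ has at most $k$ letters $\mathtt c$. Since $\hat g\in L_\cap$, its word is from the third part and has length $3k$. It therefore equals the word of that instance.

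All paths in $W$ and all paths outside $L_\cap$ have at most $3k+2$ vertices. Lemma 3 applies. □

Theorem 1 of [13] would identify these targets in polynomial time with three equivalence queries, so it fails for this program. The gap is in the proof of Lemma 6 of [13]. That proof assumes that, between a pattern and a proper generalization of it, there is a one-rule generalization that still has the feature. In $A_0$, passing from the third part to the second requires a simultaneous change in all $k$ blocks.

The next proof follows the method of Greibach [8].

**Theorem 6.** *It is undecidable whether, for a given simple FGS program, finite unions of linear patterns are learnable in polynomial time from equivalence and restricted subset queries. This holds even for programs that generate only paths.*

*Proof.* It is undecidable whether a context-free language $A\subseteq\{0,1\}^*$ equals $\{0,1\}^*$ [9]. Given $A$, construct a simple program for $\mathcal P(A')$, where

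$$A'=A_0\,\#\,\{0,1\}^*\ \cup\ \{\mathtt a,\mathtt b,\mathtt c\}^*\,\#\,A.$$

If $A=\{0,1\}^*$, then $A'=\{\mathtt a,\mathtt b,\mathtt c\}^*\#\{0,1\}^*$. Every cover omits one vertex, and Theorem 1 gives a polynomial time learner.

Otherwise, fix $z\in\{0,1\}^*\setminus A$. For $x\in\{\mathtt a,\mathtt b\}^k$, put

$$T_x=\{\mathtt c^{k+1}\#,\ \ x_1\mathtt c\cdots x_k\mathtt c\#z\}\ \cup\ \{\#v\mid v\in\{0,1\}^{|z|+1}\}.$$

These patterns have the feature, and $\|T_x\|=O(k)$. A path $u\#v$ is in all target languages if $u$ has more than $k$ letters $\mathtt c$ or if $|v|>|z|$. Any other path in a target language has $v=z$, and hence $u\in A_0$. The proof of Theorem 5 now verifies conditions 1 and 2 of Lemma 3, with $\#z$ appended to the words of $W$. So cost $2^{k-1}-1$ is forced at size $O(k)$. □

Finally, call a binary tree *perfect* if every inner vertex has two children and all leaves have the same depth.

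**Theorem 7.** *Let $\mathcal C$ be the feature of perfect binary trees, ordered or unordered, and let $\Sigma=\{0,1\}$. There is a constant $m_0$ such that, for every $k=2^h$ with $h\ge2$, targets of $m_0$ patterns and size $O(k)$ force cost $2^{k-1}-1$ at size $8k$ for membership, restricted subset and equivalence queries.*

*Proof.* Choose distinct edge labels $\lambda_0,\lambda_1,\mu_0,\mu_1$. Call a pattern *spoiled* if it has an edge $(u,v)$ labeled $\lambda_0$ or $\lambda_1$, with $u$ not the root, such that the subtree at $v$ either has height at least 3, or has height 2 and contains two sibling leaves with equal tags. Let $M_0$ be the finite set of spoiled patterns of height at most 5 with exactly one constant edge.

We claim that $L(M_0)$ is the set of spoiled trees. A match cannot decrease the height below $v$, and it is bijective on that subtree if the height is unchanged. Hence instances of spoiled patterns are spoiled.

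Conversely, take a spoiled tree, and let $\ell$ be the minimum of 3 and the height below $v$. Keep the root and $u$. Keep embedded perfect trees of height $\ell$ rooted at $v$ and at its sibling, and one of height $\ell+1$ on the other side of the root, all ending in leaves. Keep $(u,v)$ as the only constant edge. This gives a member of $M_0$. There are no idle children, so the inclusion is a match. The claim follows.

Let $P$ be the perfect tree of height $h$, with leaves $p_1,\dots,p_k$ and all tags 0. Label the two edges leaving an inner vertex with $\lambda_0,\lambda_1$ if they end in leaves, and with $\mu_0,\mu_1$ otherwise. For $x\in\{0,1\}^k$, obtain $t_x$ by attaching to each $p_i$ two variables that end in new leaves tagged $x_i$. Put $T_x=M_0\cup\{t_x\}$.

An instance of $t_x$ consists of $P$ with perfect trees of a common height $j\ge1$ attached at the $p_i$. The edge labels of $P$ identify each $p_i$ uniquely. Suppose that the instance is not spoiled, so that $j\le2$. If $j=1$, it is an instance of $t_x$ only. If $j=2$, every pair of sibling leaves carries both tags, so it is an instance of every $t_{x'}$. Thus the languages are distinct and condition 1 of Lemma 3 holds.

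For each $y\in\{0,1\}^k$, put into $W$ one tree with $j=2$ in which both children of $p_i$ have the tag $y_i$, sibling leaves have different tags, and all new edges are labeled $\mu_0$. These trees are unspoiled and have $8k-1$ vertices.

Suppose that $L(g)\subseteq L_\cap$ and that $g$ has an instance in $W$. Then $\hat g$ is unspoiled, since otherwise Lemma 1 would give $L(g)\subseteq L(M_0)$. Hence $\hat g$ is of the above form with $j=2$. The match from $g$ to its instance is therefore bijective and preserves $P$, so $g$ determines $y$. Lemma 3 applies. □

## 5 Conclusion

We have determined the tree features under which finite unions of linear patterns are learnable with polynomial query cost, when the edge alphabet is infinite and the finite tag alphabet is part of the input. Whenever any learner achieves this, so does the elementary learner that generalizes counterexamples through covers. For regular features, the criterion is decidable and separates polynomial time from exponential cost.

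Two problems remain. Lemma 4 depends on Kruskal's theorem, and we have no corresponding classification for features of general graphs. Also, for a single fixed tag alphabet, we do not know whether learnability under a regular tree feature is decidable. Table 1 summarizes the situation.

**Table 1.** Learning from equivalence and restricted subset queries, with infinitely many edge labels

| Feature | Vertex tags | Result |
|---|---|---|
| Any class of trees | finite, part of the input | polynomial cost iff $\mathrm{cov}_{\mathcal C}$ is polynomially bounded (Theorem 3) |
| Regular class of trees | finite, part of the input | polynomial time or exponential cost; decidable (Theorem 4) |
| Simple FGS program | fixed | exponential for some programs; undecidable (Theorems 5, 6) |
| Perfect binary trees | two tags | exponential cost (Theorem 7) |
| Any class of trees or connected simple graphs | one tag known to be unused | polynomial time (Proposition 1) |
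| General classes of graphs | finite, part of the input | classification open |
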